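# The smoothness test for a density with many defects: infinitely many minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the defects of a piecewise-smooth density can be before its smoothness can no longer be tested from $n$ observations. The densities are bounded and supported in $[-1,1]$, and their derivative of order $\mu+1$ is bounded by a known constant $L$ away from the defects. Either there are no defects, or the $\mu$-th derivative has at least $K$ jumps of size at least $\Delta$, at least $\Delta/L$ apart. Put $a=2\mu+3$ and let $K$ be of order $n^\kappa$ with $0\le\kappa\le 2/(2a-1)$. For $\kappa<(a-1)/a^2$ the smallest detectable $\Delta$ has order $(\log n/n)^{1/a}$, as for a single defect. For $\kappa>(a-1)/a^2$ it has order
$$\min_{p=2,4,6,\dots}K^{-1/p}\,n^{-(p-1)/(ap-1)} .$$
Every even $p$ is the minimizer on an interval of values of $\kappa$, so the rate has infinitely many phase transitions. At their accumulation point $\kappa=(a-1)/a^2$ we determine the exponent only. One test attains all these rates without knowing $K$ or $\Delta$. The lower bound rests on matching the joint moments of the wavelet coefficients of a defect across resolution levels.

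## 1. Introduction

Ćmiel, Dziedziul and Wolnik [7] constructed a test of $id(f)\le\mu$ against $id(f)\ge\mu+1$ for a piecewise-smooth density $f$. The index $id(f)$ is the order of the first derivative that jumps, and the jump points are called defects. Their statistic $L_{n,j}$ is an unbiased estimator of the wavelet energy $\|Q_jf\|_2^2$ at level $j$, and their theorems are asymptotic for a fixed density. They mention that the number and the size of the defects could depend on $n$, but do not pursue this. We determine what the best test can achieve in that setting.

Put $a=2\mu+3$. We test a bounded density on $[-1,1]$ with $|f^{(\mu+1)}|\le L$ against one that obeys the same bound between its defects and has at least $K$ defects of order $\mu$. The defects have size at least $\Delta$ and are at least $\Delta/L$ apart. For even $p\ge 2$ define
$$
r_p=K^{-1/p}n^{-\frac{p-1}{ap-1}},\qquad \kappa_p=\frac{(a-1)\,p\,(p+2)}{(ap-1)(a(p+2)-1)}, \tag{1.1}
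$$
and put
$$
r_\infty=\Big(\frac{\log n}{n}\Big)^{1/a},\qquad \kappa_0=\frac{2}{2a-1},\qquad \kappa_\infty=\frac{a-1}{a^2}. \tag{1.2}
$$
The numbers $\kappa_0>\kappa_2>\kappa_4>\cdots$ decrease to $\kappa_\infty$. Our main result, Theorem 5.1, needs only that the smooth class is not degenerate (Assumption 2.1). It says that the smallest detectable $\Delta$ is, up to constant factors,
$$
r_p\quad\text{if } n^{\kappa_p}\le K\le n^{\kappa_{p-2}},\qquad\qquad r_\infty\quad\text{if } K\le n^{\kappa}\text{ for a fixed }\kappa<\kappa_\infty .
$$
In the $p$-th range the rate is attained by a U-statistic of order $p$. In particular $L_{n,j}$, with a suitable level and threshold, is rate optimal for $n^{\kappa_2}\le K\le n^{\kappa_0}$. Proposition 6.1 shows that no U-statistic of order two separates the hypotheses, in terms of means and variances, below $r_2$. For bounded $K$ this barrier has order $n^{-1/(4\mu+5)}$, whereas the optimal rate is $(\log n/n)^{1/(2\mu+3)}$.

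The form of $r_p$ has a simple explanation. At resolution $b$ there are about $1/b$ wavelet coefficients. After normalization they are bounded for a smooth density, while each defect produces a coefficient of size $\Delta/b$. The average of their $p$-th powers reveals the defects when $Kb(\Delta/b)^p$ is large. This average can be estimated with bounded variance down to $b=n^{-p/(ap-1)}$. A larger $p$ gives the defects more weight but requires a coarser resolution, and the best compromise depends on $K$. The main work is to prove that no other use of the data does better.

We now compare this with earlier work. Jumps on a smooth background have been studied extensively; see [10] for location, and [2, 17] for the detection of several jumps. Those methods find the jumps individually. For one jump, a boundary of the type $r_\infty$ is known: Bibinger, Jirak and Vetter [1] obtained it for a Hölder volatility function. What is new in that part of our theorem is that the boundary persists for $K=n^\kappa$ with every $\kappa<\kappa_\infty$, and fails for $\kappa>\kappa_\infty$.

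The smoothness tests of Bull and Nickl [3], Carpentier [5] and Gutzeit [11] separate the hypotheses in $L^2$, and quadratic statistics suffice there. For a simple null hypothesis in a Gaussian sequence, Kock and Preinerstorfer [15] showed that intermediate $p$-norms can detect alternatives missed by $p=2$ and $p=\infty$. We know of no earlier minimax rates in terms of the number of defects on an unknown smooth background.

Our lower bound starts from the duality between moment matching and polynomial approximation, used by Lepski, Nemirovski and Spokoiny [16]. The special role of even powers also appears in [16]. Related ideas have been applied to composite null hypotheses in [4, 6, 13, 14]. These arguments match the moments of a one-dimensional prior, which is then used independently in every coordinate. That is not enough here, because a defect creates dependent coefficients at all levels and a test may use products of them. We match these joint moments, and we bound the cost of doing so by a Riesz product, a classical tool from lacunary series [18]. This gives the rates without logarithmic loss.

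Section 2 defines the problem, and Section 3 constructs the test. Section 4 contains the moment matching. The main theorem is proved in Section 5, and Section 6 treats quadratic statistics.

## 2. Piecewise-smooth densities

Fix an integer $\mu\ge0$ and constants $L,M>0$. Put $k=\mu+1$, so that $a=2k+1$. We write $D^k$ for the distributional derivative on $\mathbb R$. Let
$$H(x)=\frac{x^{k-1}}{(k-1)!}\,\mathbf 1_{\{x>0\}},$$
so that $D^kH=\delta_0$.

**Definition 2.1.** Let $\mathcal F$ be the set of densities supported in $[-1,1]$ and bounded by $M$.

- The smooth class $\mathcal W$ consists of those $f\in\mathcal F$ for which $\|D^kf\|_\infty\le L$.
- For an integer $K\ge1$ and $\Delta>0$, the class $\mathcal S(K,\Delta)$ consists of those $f\in\mathcal F$ for which
$$
D^kf=u+\sum_{i=1}^{K'}c_i\delta_{y_i},\qquad K'\ge K,\quad \|u\|_\infty\le L,\quad |c_i|\ge\Delta,\quad y_{i+1}-y_i\ge\Delta/L,
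$$
where $u$ is continuous apart from possible jumps at the points $y_i$.

The members of $\mathcal S(K,\Delta)$ are piecewise-smooth with index $\mu$ in the sense of [7], and $c_i$ is the jump of $f^{(\mu)}$ at $y_i$. Some spacing condition is needed, because a B-spline with $k+1$ close knots can have jumps of size at least $\Delta$ and arbitrarily small $L^1$ norm. The length $\Delta/L$ is the distance that a function in $\mathcal W$ needs to change its $\mu$-th derivative by $\Delta$.

**Assumption 2.1.** There is a density $f_*\in C^k(\mathbb R)$ supported in $[-1,1]$ with $\|f_*\|_\infty<M$ and $\|f_*^{(k)}\|_\infty<L$.

This holds whenever $M>1/2$ and $L$ is large enough.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$. A test is a statistic $T$ with values in $[0,1]$, the probability of declaring that $f$ has defects. Randomized procedures, such as the enrichment procedure of [7], are therefore included.

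**Definition 2.2.** The minimax risk is
$$
R_n(K,\Delta)=\inf_T\Big\{\sup_{f\in\mathcal W}\mathbf E_fT+\sup_{f\in\mathcal S(K,\Delta)}\mathbf E_f(1-T)\Big\},
$$
with $\sup\emptyset=0$. The critical size is $\Delta_n^*(K)=\inf\{\Delta:R_n(K,\Delta)\le1/2\}$.

Both errors enter the risk, so it does not matter which class is called the null hypothesis. The risk is nonincreasing in $K$ and in $\Delta$.

We fix $\alpha\in(0,1)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\mu,L,M,f_*,\alpha$ and the kernels fixed below, unless a further dependence is stated or shown by a subscript. Put
$$
b_p=n^{-p/(ap-1)},\qquad b_\infty=r_\infty .
$$
Then $r_p=b_p(Kb_p)^{-1/p}$ for even $p$.

**Lemma 2.1.** *Let $p\ge2$ be even and $n^{\kappa_p}\le K\le n^{\kappa_{p-2}}$. Then $r_p\le r_q$ for every even $q\ge 2$, and $Kb_p\le1$. Moreover $nr_p^a\le n^{-\rho_p}$, where $\rho_p>0$ depends only on $p$ and $\mu$.*

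**Proof.** Write $K=n^\kappa$. Then $r_q=n^{-e_q(\kappa)}$, where
$$
e_q(\kappa)=1-\frac{a-1}{a-1/q}+\frac\kappa q,\qquad
e_q(\kappa)-e_{q+2}(\kappa)=\Big(\frac1q-\frac1{q+2}\Big)(\kappa-\kappa_q). \tag{2.1}
$$
The sequence
$$\kappa_q=\frac{a-1}{(a-\frac1q)(a-\frac1{q+2})}$$
is strictly decreasing, so $e_q(\kappa)$ is largest at $q=p$. The sequence $e_q(\kappa_p)$ is strictly decreasing for $q\ge p+2$ and tends to $1/a$. Hence $e_p(\kappa)\ge e_p(\kappa_p)>1/a$, and we can take $\rho_p=ae_p(\kappa_p)-1$.

Finally, $Kb_p\le1$ means $\kappa\le1/(a-1/p)$. For $p=2$ the right side is $\kappa_0$. For $p\ge4$ we have $\kappa\le\kappa_2<1/a$. ∎

**Remark 2.1.** The restriction $K\le n^{\kappa_0}$ is natural. It is equivalent to $Kr_2\le1$, and the class $\mathcal S(K,\Delta)$ is empty when $(K-1)\Delta>2L$.

## 3. Moment estimators

Let $w$ be a bounded function, supported in $[0,S]$ and orthogonal to the polynomials of degree less than $k$. The function
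$$
\tilde w(y)=\int H(x-y)w(x)\,dx \tag{3.1}
$$
is continuous, is supported in $[0,S]$, and satisfies $D^k\tilde w=(-1)^kw$. In this section we require
$$
\inf_{y\in\mathbb R}\max_{l\in\mathbb Z}|\tilde w(y-l)|>0. \tag{3.2}
$$
For example, we can start from any smooth $\tilde w$ that is supported in $[0,3]$ and equals $1$ on $[1,2]$.

We can also take for $w$ a wavelet as in [7], with at least $k$ vanishing moments. It is assumed there that the wavelet is continuous and has no zero in an interval $(0,1+\delta_1]$. Then $\tilde w(y)=-\int_0^y(x-y)^\mu w(x)\,dx/\mu!$ has no zero in $[\delta_1,1+\delta_1]$, which gives (3.2).

For $0<b\le1$ put $w_l(x)=b^{-k-1}w(x/b-l)$. We use only those $l$ for which the window $[bl,b(l+S)]$ meets $[-1,1]$. There are at most $C/b$ of them. Integration by parts gives, for $f$ in either class,
$$
\theta_l:=\mathbf E_fw_l(X_1)=\frac1b\int\tilde w(x/b-l)\,D^kf(dx). \tag{3.3}
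$$

**Lemma 3.1.** *If $f\in\mathcal W$, then $|\theta_l|\le C$ for all $l$. If $f\in\mathcal S(K,\Delta)$ and $\Delta\ge Cb$, then $|\theta_l|\ge c\Delta/b$ for at least $K$ indices $l$.*

**Proof.** The bounded part of $D^kf$ contributes at most $L\|\tilde w\|_1$ to (3.3). If $\Delta/L>Sb$, every window contains at most one defect. By (3.2), each defect then has its own index $l$ with $|\theta_l|\ge 2c\Delta/b-L\|\tilde w\|_1$. This is at least $c\Delta/b$ when $\Delta/b$ is large. ∎

For even $p\le n$, let $b=2^{-j}$ be the largest power of two not exceeding $b_p$, and define
$$
Z_p=b\sum_l\binom np^{-1}\sum_{i_1<\dots<i_p}w_l(X_{i_1})\cdots w_l(X_{i_p}),\qquad z_p=\mathbf E_fZ_p=b\sum_l\theta_l^p .
$$
If $w$ is the wavelet of [7], then $Z_2=2^{2kj}L_{n,j}$.

**Lemma 3.2.** *For $f\in\mathcal F$ and $n\ge p$ we have $\operatorname{Var}_fZ_p\le C_p(1+z_p)^{2-2/p}$.*

**Proof.** Take $p$ disjoint subsamples of size $n'=\lfloor n/p\rfloor$. Let $\theta_l+\xi_l^{(i)}$ be the average of $w_l$ over the $i$-th subsample. The statistic $Z_p$ is the average of
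$$Z'=b\sum_l\prod_{i=1}^p(\theta_l+\xi_l^{(i)})$$
over all permutations of the sample. It is therefore enough to bound the variance of $Z'$.

Let $\Sigma$ be the covariance matrix of $(\xi_l^{(1)})_l$. The windows have bounded overlap, so
$$x^T\Sigma x\le \frac{M}{n'}\Big\|\sum_l x_lw_l\Big\|_2^2\le \frac{C|x|^2}{n'b^{a}}.$$
Since $nb_p^a=b_p^{1/p}$, the operator norm satisfies $\|\Sigma\|\le C_pb^{-1/p}$.

Now $Z'-z_p$ is the sum, over nonempty $A\subset\{1,\dots,p\}$, of the uncorrelated variables $b\sum_l\theta_l^{p-|A|}\prod_{i\in A}\xi_l^{(i)}$. The entrywise $m$-th power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes m}$, so its norm is at most $\|\Sigma\|^m$. A term with $|A|=m$ thus has variance at most
$$
C_p\,b^{2-m/p}\sum_l(\theta_l^p)^{\rho},\qquad\rho=2-2m/p .
$$
If $\rho\ge1$, the sum is at most $(z_p/b)^\rho$. If $\rho<1$, Hölder's inequality bounds it by $(z_p/b)^\rho(C/b)^{1-\rho}$, and $1-\rho\le m/p$. In both cases the sum is at most $C(z_p/b)^\rho b^{-m/p}$. The variance of the term is therefore at most $C_pz_p^\rho$, and $0\le\rho\le2-2/p$. ∎

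With $b$ the largest power of two not exceeding $b_\infty$, put
$$
\hat\theta_l=\frac1n\sum_{i=1}^nw_l(X_i),\qquad Z_\infty=\max_l|\hat\theta_l| .
$$
We have $\mathbf E_fw_l^2(X_1)\le Cb^{-a}$ and $|w_l|\le Cb^{-k-1}\le Cb^{-a}$. For $t\ge1$, Bernstein's inequality gives $\mathbf P_f(|\hat\theta_l-\theta_l|>t)\le2\exp(-ctnb^a)$. Since $nb^a\ge c\log n$, a union bound yields
$$
\mathbf P_f\big(\max_l|\hat\theta_l-\theta_l|>C\big)\le1/n,\qquad f\in\mathcal F. \tag{3.4}
$$

By Lemmas 3.1 and 3.2, Chebyshev's inequality and (3.4), there are thresholds $t_2,t_4,\dots,t_\infty$, independent of $n$, such that
$$
\mathbf P_f(Z_p>t_p)\le\alpha2^{-p},\qquad\mathbf P_f(Z_\infty>t_\infty)\le1/n,\qquad f\in\mathcal W .
$$

**The test $T_n$.** Declare that $f$ has defects if $Z_\infty>t_\infty$, or if $Z_p>t_p$ for some even $p\le n$.

**Proposition 3.1.** *For $n\ge3/\alpha$, the sum of the two maximal errors of $T_n$ is at most $\alpha$ in each of the following cases:*

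1. *$\Delta\ge Cr_\infty$;*
2. *$Kb_p\le1$ and $\Delta\ge C_pr_p$ for some even $p\le n$.*

**Proof.** The error on $\mathcal W$ is at most $\alpha/3+1/n\le2\alpha/3$. Let $f\in\mathcal S(K,\Delta)$.

In the first case, Lemma 3.1 and (3.4) give $\mathbf P_f(Z_\infty\le t_\infty)\le1/n$.

In the second case $r_p\ge b_p\ge b$, so Lemma 3.1 applies and
$$
z_p\ge bK(c\Delta/b)^p\ge(c\Delta/r_p)^p .
$$
When $\Delta/r_p$ is large enough, Lemma 3.2 gives
$$\mathbf P_f(Z_p\le t_p)\le \frac{C_p(1+z_p)^{2-2/p}}{(z_p-t_p)^2}\le\frac\alpha3 .\qquad ∎$$

## 4. Moment matching procedure

In this section we approximate the moments of a randomly placed defect by those of a signed measure on smooth functions.

Fix an orthonormal wavelet basis with scaling function $\phi$ and wavelet $\psi$, both of class $C^k$ and supported in $[0,S]$ with $S\in\mathbb N$. We require that $\psi$ is orthogonal to the polynomials of degree at most $k$, and that the projection
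$$P_0F=\sum_l\langle F,\phi(\cdot-l)\rangle\phi(\cdot-l)$$
reproduces them. Daubechies wavelets of high order have these properties [8, 12]. Condition (3.2) is not needed here. Put
$$
I=[-S,S+1],\qquad\mathcal I=\{(j,l):j\ge0,\ -S\le l\le2^j\}.
$$
For $\lambda=(j,l)\in\mathcal I$, the function $\psi_\lambda=2^{j/2}\psi(2^j\cdot-l)$ is supported in $I_\lambda=[2^{-j}l,2^{-j}(l+S)]\subset I$. For an array $t=(t_\lambda)_{\lambda\in\mathcal I}$ write
$$
g_t=\sum_{(j,l)\in\mathcal I}2^{-j(k+1/2)}t_{jl}\psi_{jl},\qquad\|t\|=\sum_j\max_l|t_{jl}| .
$$
Let $B$ be the set of real, finitely supported arrays with $\|t\|\le1$. Our smooth perturbations form the set $\mathcal B=\{g_t:t\in B\}$.

A defect at $y\in[0,1]$ is represented by
$$
G_y=H(\cdot-y)-P_0H(\cdot-y).
$$

**Lemma 4.1.** *There is $C_0$ such that every $g\in\mathcal B$ and every $G_y$ is supported in $I$, has integral zero and is bounded by $C_0$. Every $g\in\mathcal B$ belongs to $C^k$ and satisfies $\|g^{(k)}\|_\infty\le C_0$. We have $D^kG_y=\delta_y+u_y$ with $u_y$ continuous and $\|u_y\|_\infty\le C_0$. Finally, $G_y=g_{t(y)}$ in $L^2$, where*
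$$
t_{jl}(y)=2^j\tilde\psi(2^jy-l) \tag{4.1}
$$
*and $\tilde\psi$ is defined as in (3.1).*

**Proof.** The claims about $\mathcal B$ follow from the bounded overlap of the supports at each level.

The value $P_0F(x)$ depends only on the restriction of $F$ to $[x-S,x+S]$. If $|x-y|>S$, then $H(\cdot-y)$ is a polynomial there, so $G_y(x)=0$. On $I$, the function $P_0H(\cdot-y)$ is a combination of a bounded number of translates of $\phi$ with bounded coefficients. This gives the claims about the size and the derivative of $G_y$.

The function $G_y$ is orthogonal to all integer translates of $\phi$. These translates reproduce constants, so $\int G_y=0$. It also follows that $G_y$ is the sum of its wavelet series over $j\ge0$. A change of variables gives
$$\langle G_y,\psi_{jl}\rangle=\langle H(\cdot-y),\psi_{jl}\rangle=2^{-j(k-1/2)}\tilde\psi(2^jy-l).$$
This vanishes for $(j,l)\notin\mathcal I$, and (4.1) follows. ∎

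Call a monomial $t_{\lambda_1}\cdots t_{\lambda_q}$ *local* if the intervals $I_{\lambda_1},\dots,I_{\lambda_q}$ have a common point. By (4.1), only local monomials can be nonzero at $t(y)$. The number of local monomials with given levels grows exponentially with the finest level. The next lemma bounds the sum of their coefficients without this factor.

**Lemma 4.2.** *Let $F$ be a real polynomial of degree at most $d$ in finitely many of the variables $t_\lambda$, with $|F|\le1$ on $B$. Let $1\le q\le d$ and $j_1\ge\dots\ge j_q\ge0$, and let $q_j$ be the number of $i$ with $j_i=j$. Then the coefficients of $F$ at the local monomials with levels $j_1,\dots,j_q$ have absolute sum at most*
$$
C^d\,\frac{q!}{\prod_jq_j!}.
$$

**Proof.** *Step 1: complex arguments.* We use Bernstein's growth estimate [9]. A polynomial of degree at most $d$ in one variable that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^d\le3^d$ on the unit disc.

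Let $F_q$ be the homogeneous part of $F$ of degree $q$. Applying the estimate and Cauchy's inequality to $\zeta\mapsto F(\zeta t)$ gives $|F_q|\le3^d$ on $B$. For $t,t'\in B$, the polynomial $\zeta\mapsto F_q(t+\zeta t')$ is then bounded by $2^q3^d$ on $[-1,1]$. A second application, at $\zeta=\mathrm i$, gives
$$
|F_q(z)|\le18^d\quad\text{for complex }z\text{ with }\|z\|\le1. \tag{4.2}
$$

*Step 2: colouring.* Write each of the monomials in question as $\prod_it_{j_il_i}$, with the $l_i$ in nondecreasing order within a level. Give it the colour $(l_i\bmod(2S+1))_{i\le q}$. There are at most $(2S+1)^q$ colours.

Suppose that two monomials of the same colour, with indices $l_i$ and $l_i'$, share a variable of level $j_1$. Let $x$ and $x'$ be common points of their respective intervals. Then $|x-x'|\le S2^{-j_1}$. Both $2^{j_i}x-l_i$ and $2^{j_i}x'-l_i'$ lie in $[0,S]$, so $|l_i-l_i'|\le2S$ for every $i$. The two monomials therefore coincide.

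Hence each monomial contains a *private* variable, which occurs in no other monomial of its colour.

*Step 3: a Riesz product.* Let $\mathcal C$ be the set of exponent vectors of one colour, and let $F_\beta$ be the coefficient of $t^\beta$ in $F$. On the torus with coordinates $\omega_\lambda$ and normalized Lebesgue measure, put
$$
\mathcal R(\omega)=\prod_{\beta\in\mathcal C}\big(1+\operatorname{sgn}(F_\beta)\cos\langle\beta,\omega\rangle\big)\ge0,\qquad z_{jl}(\omega)=\frac{q_j}{q}\,e^{\mathrm i\omega_{jl}} .
$$
Then $\|z(\omega)\|\le1$. The frequencies of $\mathcal R$ have the form $\sum_\beta\epsilon_\beta\beta$ with $\epsilon_\beta\in\{-1,0,1\}$. The private variables show that the frequency determines $(\epsilon_\beta)$, so $\int\mathcal R=1$.

They also show that a frequency has nonnegative coordinates only if all $\epsilon_\beta\ge0$. Such a frequency has total degree $q$ only if exactly one $\epsilon_\beta$ is nonzero. Consequently
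$$
\int F_q(z(\omega))\mathcal R(\omega)\,d\omega=\frac12\prod_j\Big(\frac{q_j}q\Big)^{q_j}\sum_{\beta\in\mathcal C}|F_\beta| .
$$
By (4.2) the left side is at most $18^d$. It remains to use $\prod_j(q/q_j)^{q_j}\le e^qq!/\prod_jq_j!$ and to sum over the colours. ∎

For $\mathbf j\in\{0,1,2,\dots\}^q$ write $|\mathbf j|=\sum_ij_i$ and $j^*=\max_ij_i$. We shall match exactly the moments with $|\mathbf j|\le\sigma$. The cost and the remaining error are measured by
$$
U_q(\sigma)=\sum_{|\mathbf j|\le\sigma}2^{|\mathbf j|-j^*},\qquad V_q(\sigma)=\sum_{|\mathbf j|>\sigma}2^{-(a-2)|\mathbf j|-j^*}.
$$

**Lemma 4.3.** *For $q\ge2$, $\sigma\ge0$ and $0<\zeta\le1/2$,*
$$
U_q(\sigma)\le C_q2^{(1-1/q)\sigma},\qquad V_q(\sigma)\le C_q2^{-(a-2+1/q)\sigma}, \tag{4.3}
$$
$$
U_q(\sigma)\le (C_\zeta)^q\,2^{(1+\zeta)\sigma},\qquad V_q(\sigma)\le (C_\zeta)^q\,2^{-(a-2-\zeta)\sigma}. \tag{4.4}
$$

**Proof.** If $|\mathbf j|=m$, then $j^*=m/q+\sum_i(j^*-j_i)/q$. For fixed $m$, the nonnegative integers $j^*-j_i$ determine $\mathbf j$. Hence
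$$
\sum_{|\mathbf j|=m}2^{-j^*}\le2^{-m/q}(1-2^{-1/q})^{-q}.
$$
Summing geometric series in $m$ gives (4.3).

Since $\sum_{\mathbf j}2^{-\zeta|\mathbf j|}=(1-2^{-\zeta})^{-q}$, at most $2^{\zeta m}(1-2^{-\zeta})^{-q}$ vectors have $|\mathbf j|=m$. Together with $2^{-j^*}\le1$ and $a\ge3$, this gives (4.4). ∎

Let $\nu$ be the law of $\pm G_Y$, where $Y$ is uniform on $[0,1]$ and the sign is symmetric and independent of $Y$. For a signed measure $\pi$ on functions, let $\|\pi\|$ be its total variation, and define
$$
\mathcal M_q(\pi)=\int g^{\otimes q}\,\pi(dg)\in L^2(\mathbb R^q).
$$

**Proposition 4.1.** *Let $d\ge2$ be an integer, and let $\sigma_q\ge0$ be given for each even $q\in[2,d]$. There is a finitely supported signed measure $\Lambda$ on $\mathcal B$, invariant under $g\mapsto-g$, such that*
$$
\|\Lambda\|\le C^d\sum_{\substack{2\le q\le d\\ q\text{ even}}}U_q(\sigma_q) \tag{4.5}
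$$
*and*
$$
\|\mathcal M_q(\nu-\Lambda)\|_2^2\le C^qV_q(\sigma_q)\quad\text{for even }q\in[2,d]. \tag{4.6}
$$
*For odd $q$ we have $\mathcal M_q(\nu-\Lambda)=0$. The constant $C$ does not depend on $d$ or on the $\sigma_q$.*

**Proof.** For a monomial $t^\beta$ of degree $q\ge1$ with levels $\mathbf j$, put $m_\beta=\mathbf E\,t(Y)^\beta$. By (4.1), $m_\beta=0$ unless the monomial is local. Also $t(Y)^\beta$ vanishes unless $Y$ lies in an interval of length $S2^{-j^*}$, so
$$
|m_\beta|\le C^q2^{|\mathbf j|-j^*}. \tag{4.7}
$$

Consider the finite-dimensional space of real polynomials of degree at most $d$ in the variables of level at most $\max_q\sigma_q$. Give it the supremum norm on the corresponding section of $B$, which is compact and has nonempty interior. Define a linear functional $\ell$ on this space as follows. Put $\ell(t^\beta)=m_\beta$ if $t^\beta$ has even degree $q\ge2$ and $|\mathbf j|\le\sigma_q$, and put $\ell(t^\beta)=0$ otherwise.

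The multinomial coefficient in Lemma 4.2 is the number of distinct orderings of $(j_1,\dots,j_q)$. Therefore that lemma and (4.7) bound the norm of $\ell$ by the right side of (4.5).

The unit ball of the dual space is the convex hull of the point evaluations and their negatives. So $\ell$ is integration against a finitely supported signed measure of total variation at most $\|\ell\|$. Since $\ell$ vanishes on monomials of odd degree, we may symmetrize this measure. Let $\Lambda$ be its image under $t\mapsto g_t$. The odd moments of $\nu$ and $\Lambda$ vanish by symmetry.

For even $q\in[2,d]$, expand $\mathcal M_q(\nu-\Lambda)$ in the orthonormal system $\psi_{\lambda_1}\otimes\dots\otimes\psi_{\lambda_q}$. The coefficient is $0$ if $|\mathbf j|\le\sigma_q$. Otherwise it equals $2^{-a|\mathbf j|/2}m_\beta$, where $t^\beta=t_{\lambda_1}\cdots t_{\lambda_q}$.

For given $\mathbf j$ there are at most $C^q2^{j^*}$ local tuples. Indeed, one index of level $j^*$ can be chosen in at most $(S+2)2^{j^*}$ ways, and each other index then has at most $2S+1$ values. Parseval's identity and (4.7) give
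$$
\|\mathcal M_q(\nu-\Lambda)\|_2^2\le C^q\sum_{|\mathbf j|>\sigma_q}2^{j^*}\,2^{-a|\mathbf j|}\,2^{2|\mathbf j|-2j^*}=C^qV_q(\sigma_q).\qquad ∎
$$

## 5. Minimax smoothness test

We first turn the measure of Proposition 4.1 into two priors. Let $\Lambda=\Lambda^+-\Lambda^-$ be its Jordan decomposition, and let $\varepsilon>0$ satisfy
$$
\varepsilon(1+\|\Lambda\|)\le1/2. \tag{5.1}
$$
Write $\delta_{\mathbf 0}$ for the point mass at the zero function, and put
$$
\pi_{\mathcal W}=\varepsilon\Lambda^++(1-\varepsilon\|\Lambda^+\|)\delta_{\mathbf 0},\qquad
\pi_{\mathcal S}=\varepsilon\nu+\varepsilon\Lambda^-+(1-\varepsilon-\varepsilon\|\Lambda^-\|)\delta_{\mathbf 0}.
$$
These are symmetric probability measures. For $q\ge1$ they satisfy
$$\mathcal M_q(\pi_{\mathcal S}-\pi_{\mathcal W})=\varepsilon\mathcal M_q(\nu-\Lambda).$$

Let $f_*$ be the density from Assumption 2.1. Choose an interval $J$ on which $f_*\ge c_*>0$. Choose also $0<\gamma\le L$ with $\gamma C_0\le L-\|f_*^{(k)}\|_\infty$. For small $h$, the interval $J$ contains
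$$N=\Big\lfloor\frac{|J|}{(2S+1)h}\Big\rfloor\asymp \frac1h$$
cells $x_i+hI$ with disjoint interiors. Consider
$$
f(x)=f_*(x)+\gamma h^k\sum_{i=1}^Ng_i\Big(\frac{x-x_i}h\Big), \tag{5.2}
$$
where each $g_i$ belongs to $\mathcal B$ or has the form $\pm G_y$.

By Lemma 4.1 there is $h_0>0$ such that $f\in\mathcal F$ for $h\le h_0$. If all $g_i\in\mathcal B$, then $f\in\mathcal W$. Each $g_i=\pm G_y$ creates one defect of size exactly $\gamma h$, and these defects are at least $h\ge\gamma h/L$ apart. So $f\in\mathcal S(K,\gamma h)$ if there are at least $K$ such cells.

**Lemma 5.1.** *Let $h\le h_0$, $s=nh^a$ and $\varepsilon=8K/(\alpha N)$. Suppose that the measure $\Lambda$ of Proposition 4.1 satisfies (5.1). Then*
$$
R_n(K,\gamma h)\ge1-\frac\alpha2-\frac4n-\sqrt{e^{\mathcal X}-1},
$$
*where*
$$
\mathcal X=\frac Ch\Bigg(\varepsilon^2\sum_{\substack{2\le q\le d\\ q\text{ even}}}\frac{(Cs)^q}{q!}V_q(\sigma_q)+\sum_{q>d}\frac{(Cs)^q}{q!}\Bigg). \tag{5.3}
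$$
*The bound remains true if $\mathcal S(K,\gamma h)$ is restricted to densities with at most $12K/\alpha$ defects, all of size $\gamma h$.*

**Proof.** Draw the $g_i$ in (5.2) independently, either all from $\pi_{\mathcal W}$ or all from $\pi_{\mathcal S}$. In the second case the number of defects is binomial with mean $8K/\alpha$. By Chebyshev's inequality it lies in $[4K/\alpha,12K/\alpha]$ with probability at least $1-\alpha/2$.

Replace the sample by a Poisson process with intensity $2nf$. It has fewer than $n$ points with probability at most $2/n$. Otherwise we can apply any given test to $n$ of its points, chosen in random order. Let $\mathbf Q_{\mathcal W}$ and $\mathbf Q_{\mathcal S}$ be the laws of the process averaged over the two priors. Then
$$
R_n(K,\gamma h)\ge1-\frac\alpha2-\frac4n-\sqrt{\chi^2(\mathbf Q_{\mathcal S},\mathbf Q_{\mathcal W})}.
$$
Both laws are products over the cells and the rest of the line, and they agree on the latter. So $1+\chi^2(\mathbf Q_{\mathcal S},\mathbf Q_{\mathcal W})=\prod_i(1+\chi_i^2)$, where $\chi_i^2$ is the divergence in the $i$-th cell. It remains to prove that $\sum_i\chi_i^2\le\mathcal X$.

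Fix a cell and write $v_g=\gamma h^kg((\cdot-x_i)/h)$. Let $\mathbf E_*$ refer to the intensity $2nf_*$. Since $\int v_g=0$, the likelihood ratio for the intensity $2n(f_*+v_g)$ is
$$\mathcal L_g=\prod_X\big(1+v_g(X)/f_*(X)\big),$$
where the product runs over the points in the cell. The exponential formula for Poisson processes gives
$$
\mathbf E_*\mathcal L_g\mathcal L_{g'}=\exp\Big(2n\int \frac{v_gv_{g'}}{f_*}\Big).
$$
By (5.1), $\pi_{\mathcal W}$ puts mass at least $1/2$ on the zero function. Hence $\int\mathcal L_g\,\pi_{\mathcal W}(dg)\ge1/2$. Put $\pi=\pi_{\mathcal S}-\pi_{\mathcal W}$, which has total mass zero. Expanding the exponential, we obtain
$$
\begin{aligned}
\chi_i^2&\le2\,\mathbf E_*\Big(\int\mathcal L_g\,\pi(dg)\Big)^2
=2\sum_{q\ge1}\frac{(2n)^q}{q!}\Big\|\int\big(v_g/\sqrt{f_*}\big)^{\otimes q}\,\pi(dg)\Big\|_2^2\\
&\le2\sum_{q\ge1}\frac{(2\gamma^2s/c_*)^q}{q!}\,\|\mathcal M_q(\pi)\|_2^2 .
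\end{aligned}
$$
For $q\le d$ we use Proposition 4.1. For $q>d$ we use $\|\mathcal M_q(\pi)\|_2\le2C^q$, which follows from Lemma 4.1 and $\|\pi\|\le2$. Since $N\le C/h$, this gives (5.3). ∎

We can now state the main result.

**Theorem 5.1.** *Let Assumption 2.1 hold, let $\alpha\in(0,1)$, and recall (1.1) and (1.2). Consider either of the following cases.*

*(i) An even $p\ge2$ is fixed, $n^{\kappa_p}\le K\le n^{\kappa_{p-2}}$, and $r=r_p$.*

*(ii) A number $\kappa\in[0,\kappa_\infty)$ is fixed, $1\le K\le n^\kappa$, and $r=r_\infty$.*

*There are positive constants $c,C,n_0$, which may depend on $p$ or $\kappa$ but not on $n$ or $K$, such that for $n\ge n_0$*
$$
R_n(K,cr)\ge1-\alpha,\qquad R_n(K,Cr)\le\alpha .
$$
*The upper bound is attained by the test $T_n$, which does not depend on $K$, $\Delta$, $p$ or $\kappa$. The lower bound holds even for densities with at most $12K/\alpha$ defects, all of size exactly $cr$.*

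**Proof.** The upper bounds follow from Proposition 3.1 and Lemma 2.1. For the lower bounds we apply Lemma 5.1 with $h$ a small constant multiple of $r$. Then $h\le h_0$ for large $n$. We must check (5.1) and make $\mathcal X$ small.

*Case (i).* Here the constants may depend on $p$. Fix $d\ge2$ with $d\rho_p\ge2$, where $\rho_p$ comes from Lemma 2.1. Let $h=\tau r_p$, with $\tau\in(0,1]$ to be chosen. Since $Kr_p\le Kr_2\le1$, we have $\varepsilon\le CKh\le C\tau$. Define $\sigma_q$ by
$$
2^{(1-1/q)\sigma_q}=c_1/\varepsilon . \tag{5.4}
$$
By (4.5) and (4.3) we can fix $c_1>0$, independently of $\tau$, so that $\varepsilon\|\Lambda\|\le1/4$ whenever the $\sigma_q$ are nonnegative. For small $\tau$ we have $\varepsilon\le\min(c_1,1/4)$. Then $\sigma_q\ge0$ and (5.1) holds.

By (4.3) and (5.4), $\varepsilon^2V_q(\sigma_q)\le C\varepsilon^{(aq-1)/(q-1)}$ for even $q\le d$. Therefore
$$
\frac{\varepsilon^2s^q}{h}V_q(\sigma_q)\le Cn^q\big(Kh^q\big)^{\frac{aq-1}{q-1}}=C\Big(\frac h{r_q}\Big)^{\frac{q(aq-1)}{q-1}}. \tag{5.5}
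$$
By Lemma 2.1, $h/r_q\le\tau$ for every even $q$. So the first sum in (5.3) contributes at most $C\tau$.

For the second sum, note that $s\le n^{-\rho_p}$ and $h\ge\tau b_p\ge\tau/n$. Its contribution is at most $Cs^d/h\le C/(\tau n)$. Thus
$$\mathcal X\le C\tau+\frac{C}{\tau n}.$$
Choosing first $\tau$ small and then $n$ large gives $R_n(K,\gamma\tau r_p)\ge1-\alpha$.

*Case (ii).* Let $h=(\tau\log n/n)^{1/a}$ with $\tau\in(0,1]$, so that $s=\tau\log n$. Since $\kappa<(a-1)/a^2$, we can fix $\rho$ with
$$
1/a^2<\rho<1/a-\kappa .
$$
For large $n$ we have $\varepsilon\le n^{-\rho}$ and $1/h\le n^{1/a}$. Fix $0<\zeta<\min(\rho,1/2)$ so small that
$$
\eta:=2\rho+\frac{(\rho-\zeta)(a-2-\zeta)}{1+\zeta}-\frac1a>0 .
$$
This is possible because the expression tends to $a\rho-1/a>0$ as $\zeta\to0$.

Take all $\sigma_q$ equal to the number $\sigma$ defined by $2^{(1+\zeta)\sigma}=n^{\rho-\zeta}$, and take $d=\lfloor c_2\log n\rfloor$. By (4.5) and (4.4),
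$$\varepsilon\|\Lambda\|\le (C_\zeta)^d\,n^{-\zeta}.$$
We fix $c_2>0$ so small that this tends to zero. Then (5.1) holds for large $n$.

By (4.4), the first sum in (5.3) contributes at most
$$
Cn^{1/a-2\rho}\,2^{-(a-2-\zeta)\sigma}\,e^{C_\zeta s}=Cn^{-\eta+C_\zeta\tau}.
$$
For $q>d$ we have $e^{q/c_2}\ge n$. So the second sum contributes at most
$$
Cn^{1/a-1}\exp\big(Ce^{1/c_2}s\big)=Cn^{1/a-1+Ce^{1/c_2}\tau}.
$$
Both exponents are negative when $\tau$ is small. Then $\mathcal X\to0$ uniformly in $K$, and $R_n(K,\gamma\tau^{1/a}r_\infty)\ge1-\alpha$ for large $n$. ∎

**Corollary 5.1.** *Under Assumption 2.1, for $0\le\kappa\le\kappa_0$,*
$$
\lim_{n\to\infty}\frac{-\log\Delta_n^*(\lfloor n^\kappa\rfloor)}{\log n}=e(\kappa):=\sup_{p=2,4,6,\dots}\Big(\frac{p-1}{ap-1}+\frac\kappa p\Big).
$$
*The function $e$ equals $1/a$ on $[0,\kappa_\infty]$ and has slope $1/p$ on $[\kappa_p,\kappa_{p-2}]$.*

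**Proof.** The description of $e$ follows from (2.1). For $\kappa\ne\kappa_\infty$ the limit follows from Theorem 5.1 with $\alpha=1/3$. At $\kappa_\infty$ it follows from the continuity of $e$ and the monotonicity of $\Delta_n^*$ in $K$. ∎

At $\kappa=\kappa_\infty$ this determines the critical size only up to a factor $n^{o(1)}$.

**Example 5.1.** Let $\mu=0$, so that a Lipschitz density is tested against a density with at least $K$ discontinuities. Theorem 5.1 gives the following orders.

| Number of jumps | Statistic | Order of $\Delta_n^*(K)$ |
|---|---|---|
| $n^{16/55}\le K\le n^{2/5}$ | $Z_2$ | $K^{-1/2}n^{-1/5}$ |
| $n^{48/187}\le K\le n^{16/55}$ | $Z_4$ | $K^{-1/4}n^{-3/11}$ |
| $n^{96/391}\le K\le n^{48/187}$ | $Z_6$ | $K^{-1/6}n^{-5/17}$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $K\le n^\kappa$, fixed $\kappa<2/9$ | $Z_\infty$ | $(\log n/n)^{1/3}$ |

**Remark 5.1.** The hypothesis $id(f)\le\mu$ of [7] also allows indices below $\mu$. Theorem 5.1 remains true if $\mathcal S(K,\Delta)$ is replaced by the union of the analogous classes of indices $0,\dots,\mu$. The lower bound is unaffected. For the upper bound, run the test of Section 3 for each of these indices with $\alpha/k$ in place of $\alpha$. On $\mathcal W$ the lower derivatives are bounded by $2^kL$, because the support lies in $[-1,1]$, and this changes only the thresholds. The quantities $b_p$, $r_p$ and $r_\infty$ increase with the index, so Proposition 3.1 applies to every class in the union.

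## 6. Quadratic statistics

Theorem 5.1 shows that $L_{n,j}$ gives a rate optimal test when $n^{\kappa_2}\le K\le n^{\kappa_0}$, provided that $2^j\asymp n^{2/(4\mu+5)}$. We finish with a limitation of all statistics of the form
$$
Q=\binom n2^{-1}\sum_{i<i'}\Phi(X_i,X_{i'}),
$$
where the kernel $\Phi$ is bounded and symmetric. The kernel may depend on $n$, $K$ and $\Delta$. This covers every finite linear combination of the statistics $L_{n,j}$, for any bounded compactly supported wavelets.

**Proposition 6.1.** *Let Assumption 2.1 hold. There are $c,C>0$ such that, for $n\ge2$, $1\le K\le n^{\kappa_0}$, $0<\Delta\le cr_2$ and every such $Q$,*
$$
\inf_{f\in\mathcal S(K,\Delta)}\mathbf E_fQ-\sup_{f\in\mathcal W}\mathbf E_fQ\le C\Big(\frac\Delta{r_2}\Big)^{2a-1}\sqrt{\operatorname{Var}_{f_*}Q}.
$$

**Proof.** Use the construction (5.2) with $h=\Delta/\gamma$, $\varepsilon=K/N$, $d=2$ and $\sigma_2$ as in (5.4). Since $Kr_2\le1$, the conditions $h\le h_0$, $\sigma_2\ge0$ and (5.1) hold when $c$ is small.

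For the smooth prior, draw the $g_i$ independently from $\pi_{\mathcal W}$. For the other prior, first choose exactly $K$ cells uniformly at random. Then draw independently from $\nu$ in these cells, and from $(\pi_{\mathcal S}-\varepsilon\nu)/(1-\varepsilon)$ in the others. This prior is supported on $\mathcal S(K,\Delta)$, and each $g_i$ has law $\pi_{\mathcal S}$.

By symmetry, under both priors $\mathbf Eg_i=0$ and $\mathbf E\,g_i\otimes g_{i'}=0$ for $i\ne i'$. Let $\Gamma$ be the difference of the two prior means of $f\otimes f$. It is a sum of $N$ rescaled copies of $\varepsilon\mathcal M_2(\nu-\Lambda)$ with disjoint supports in $J\times J$. By (4.6) and the computation (5.5) with $q=2$,
$$
\|\Gamma\|_2^2=N\gamma^4h^{2a}\varepsilon^2\|\mathcal M_2(\nu-\Lambda)\|_2^2\le Cn^{-2}(h/r_2)^{2(2a-1)} .
$$

The left side of the asserted inequality is at most $\langle\Phi,\Gamma\rangle$. The function $\Gamma$ has integral zero in each variable. So we may replace $\Phi$ by its degenerate part $\Phi_2$ in the Hoeffding decomposition under $f_*$. That decomposition gives
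$$\operatorname{Var}_{f_*}Q\ge\binom n2^{-1}\|\Phi_2\|^2_{L^2(f_*\otimes f_*)}.$$
Since $f_*\ge c_*$ on $J$, the Cauchy–Schwarz inequality yields
$$\langle\Phi_2,\Gamma\rangle\le c_*^{-1}\,n\,\|\Gamma\|_2\sqrt{\operatorname{Var}_{f_*}Q}.\qquad ∎$$

Suppose that $K\le n^\kappa$ with a fixed $\kappa<\kappa_2$. By (2.1), $r_4/r_2\le n^{-(\kappa_2-\kappa)/4}$, and $Kb_4\le1$. At $\Delta=Cr_4$ the test $T_n$ has risk at most $\alpha$ for large $n$, by Proposition 3.1. At the same $\Delta$, any gap between the means of a quadratic statistic on the two classes is a vanishing fraction of its standard deviation at $f_*\in\mathcal W$. This conclusion concerns means and variances only. The lower bound that applies to all tests is Theorem 5.1.
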